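# The Price of a Flat Tail

Claude

*Autonomous unpublished manuscript*

**Unconditional lower bounds for row-streaming optimizers and small-workspace kernels**

## Abstract

Muon pushes every singular value of an $n\times n$ momentum matrix toward one. Echelon does so for the top $r$ and divides the rest, the tail, by a scalar. Its report asks whether the tail can be flattened at a similar cost. We give a negative answer for wide layers in two models. Both restrict memory and data movement, and neither restricts arithmetic.

A *row-streaming optimizer* keeps unlimited state for each row and makes $p$ sweeps per step with $S\ge n$ shared bits. Adam, GaLore, Dion and Echelon are examples. Consider linear regression with exact gradients, Haar-random bases, and arbitrary aligned spectra for the inputs and the target. We prove that after $t$ steps from zero, the expected loss of any such optimizer is at least $1-\varepsilon$ times that of conjugate gradients with $O(t^3\sqrt{pS}/\varepsilon^2)$ directions removed for free. When $K^4pS\le cn^2$, this gives problems of condition number $K$ on which all these optimizers need $\Omega(\sqrt K)$ steps and exact Muon needs $O(\log K)$.

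A *kernel* reads its input $pn^2$ times in any order, writes each output entry once, and has $S$ bits of workspace. On a randomly rotated signal with Gaussian noise, its mean response on the tail is linear in the singular values, up to an error of order $(pS/n^2)^{1/4}$. This rate is tight up to a logarithm for bounded spectra and a fixed noise level. In the worst case, on matrices of fixed condition number, beating plain rescaling by any constant requires $pS=\tilde\Omega(n^2)$, and $pS=\tilde O(n^2)$ suffices for a nearly exact polar factor.

## 1 Introduction

Muon [13] replaces the momentum $M=U\Sigma V^\top$ of a layer by an approximation of its polar factor $UV^\top$. This takes several full-size matrix products. Jain's Echelon optimizer [12] avoids them. It orthogonalizes a rank-$r$ head, rescales the tail, and needs a few passes over $M$ with $O(nr)$ extra words.

The Echelon report ends with two questions. In its experiments, training loss follows the flatness of the update's spectrum, which its convergence theorem does not reward. So it asks for a rate that credits the lifting of weak directions, and for a cheap map that lifts them.

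One might expect such a map to exist. Even the nuclear norm, which is the alignment of the polar factor with $M$, can be approximated in nearly linear time [9]. An optimizer also has many steps in which to collect information, and it is free to use nonlinear operations that have nothing to do with singular vectors.

We show that this freedom does not help as long as data moves the way it does in Echelon. Outside a small head, one step can only scale the spectrum. Over a run, the optimizer does no better than a polynomial method, that is, gradient descent with well-chosen momentum.

**Contributions.**

- **A bound for a whole run** (Section 3). For every spectrum in a randomly rotated regression problem, no row-streaming optimizer beats deflated conjugate gradients by more than a factor $1-\varepsilon$ in expected loss. The deflated head is a small fraction of the width when $t^6pS\ll\varepsilon^4n^2$.
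- **A separation from flat updates** (Section 3). For sufficiently wide layers, the minimax rate of this class is Chebyshev's, including the leading constant. Updates that lift all directions into a fixed band converge at a rate free of the condition number.
- **A bound for one step, in any access order** (Section 4). We determine, up to a logarithm, how far a small-workspace kernel can bend a bounded, noisy spectrum. A worst-case time–space trade-off follows.

**Table 1. Results at a glance**, for $S=\Theta(nr\log n)$ bits, fixed accuracy and noise level, and ignoring logarithmic factors.

| Question | Model | Answer |
|---|---|---|
| How many directions can escape the polynomial bound in a fixed number of steps? | row-streaming, random regression | order $\sqrt{prn}$ (Theorem 1, Proposition 4) |
| How nonlinear can the mean response on the tail be? | kernel, bounded noisy spectrum | order $(pr/n)^{1/4}$ (Theorems 5 and 6) |
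| How many passes does it take to beat rescaling? | kernel, worst case, fixed condition number | order $n/r$ (Corollary 7) |

**Organization.** Section 2 defines the models. Sections 3 and 4 state the theorems. Section 5 lists their limits and Section 6 covers related work. Appendices A and B contain the proofs.

## 2 Background: what a cheap optimizer can touch

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Products and powers of vectors are entrywise. The letters $c,C$ denote positive absolute constants unless they carry subscripts. Algorithms may use an unlimited random seed that is independent of the problem. All maps are measurable.

### 2.1 Row-streaming optimizers

Each row of the weight matrix $W\in\mathbb R^{n\times n}$ has a private memory of unlimited size. It holds that row of $W$ and initially knows only the seed. There is also a shared memory of $S\ge n$ bits. One step goes as follows.

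1. The gradient at $W$ is computed, and each of its rows is placed in the corresponding private memory.
2. The optimizer makes $p\ge1$ sweeps over the rows, each from top to bottom or from bottom to top. A visit to a row changes its private memory and the shared memory by any function of the two.
3. Before each sweep, the shared memory may be reset to *any function of the problem and the whole history*.

The third rule makes every read-only computation free, provided its result fits in $S$ bits. An exact eigensolver is allowed.

Row $j$ of Echelon's update depends on row $j$ of the momentum and on the frame, the head, its polar factor and the tail scale. Those last four take $O(nr)$ words. With $O(\log n)$-bit words, Echelon is therefore row-streaming with $p=O(1)$ and $S=O(nr\log n)$. So are GaLore [21] and Dion [2]. Adam and row or column normalization need less.

We prove the bound for a larger class. A **$(d,B)$-sharded optimizer** cuts the rows into consecutive strips of $d$, the last possibly shorter. Each strip receives a string of $B$ bits, an arbitrary function of the problem and the seed. At each step it sets its rows of $W$ from this string, the seed, and its rows of the gradients so far.

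A row-streaming run of $t$ steps is $(d,tpS)$-sharded for every $d$. The string lists the contents of the shared memory each time a sweep enters the strip.

### 2.2 Kernels

A **$(p,S)$-kernel**, with $p,S\ge1$, maps a read-only matrix $M$ to a matrix $O$ in at most $pn^2$ moves. Its state has $S$ bits, and the initial state may be any function of $M$ and the seed.

In each move the kernel picks an entry of $M$ and reads its exact value. It then changes state and writes any number of real entries of $O$. These choices may depend on the state, the value just read, the time and the seed. Each entry of $O$ is written at most once, and unwritten entries are zero.

This is a branching-program model [4]. It describes Echelon's fused kernel, which reads $M$ a few times and never stores the tail.

## 3 Theory: a whole training run

### 3.1 Setting and definitions

Fix $\lambda,w\in\mathbb R_{\ge0}^n$, both known to the optimizer. Let $U,V$ be independent Haar orthogonal matrices, and put

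$$H=V\operatorname{diag}(\lambda)V^\top,\qquad W_*=U\operatorname{diag}(w)V^\top,\qquad f(W)=\tfrac12\|(W-W_*)H^{1/2}\|_F^2 .$$

This is the population loss of a linear layer with input covariance $H$ and target $W_*$. The gradient is $(W-W_*)H$. Runs start at $W_0=0$, and $W_t$ is the iterate after $t\ge1$ gradients.

Let $\mathcal P_t$ be the set of real polynomials $\pi$ of degree at most $t$ with $\pi(0)=1$. For weights $\nu\in\mathbb R^n_{\ge0}$, define

$$\mathcal D_{t,k}(\nu)=\min_{|J|\le k}\ \min_{\pi\in\mathcal P_t}\ \sum_{i\notin J}\nu_i^2w_i^2\,\pi(\lambda_i)^2 .$$

A linear combination of past gradients gives $W_t-W_*=-W_*\pi(H)$, and any $\pi\in\mathcal P_t$ can be realized with no shared memory. So $\frac12\mathcal D_{t,0}(\sqrt\lambda)$ is the loss of conjugate gradients. The quantity $\frac12\mathcal D_{t,k}(\sqrt\lambda)$ is its loss when the best $k$ directions are solved for free.

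### 3.2 Main theorems

**Theorem 1** (A head and a polynomial tail)**.** *For all $\lambda,w,\nu$ and $\varepsilon\in(0,1)$, every $(d,B)$-sharded optimizer satisfies*

$$\mathbb E\,\|(W_t-W_*)V\operatorname{diag}(\nu)\|_F^2\ \ge\ (1-\varepsilon)\,\mathcal D_{t,k}(\nu),\qquad k=\frac C{\varepsilon^2}\Big(t^4d+\frac{tB}d\Big).$$

*Every row-streaming optimizer satisfies the same inequality with $k=C\varepsilon^{-2}t^3\sqrt{pS}$.*

The choice $\nu=\sqrt\lambda$ bounds the loss. The error is multiplicative and $k$ does not depend on the spectrum, so the theorem applies at every condition number and every level of accuracy.

For $t=1$, $w=\nu=\mathbf 1$ and $\lambda>0$, the target is the polar factor of the negative gradient, whose singular values are $\lambda_i$. The bound becomes

$$\mathbb E\|W_1-\operatorname{polar}(-\nabla f(0))\|_F^2\ge(1-\varepsilon)\min_{|J|\le k}\ \min_{\gamma\in\mathbb R}\sum_{i\notin J}(1-\gamma\lambda_i)^2 .$$

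The minimum on the right is the error of an update with an exact head and a rescaled tail, which is Echelon's form.

**Corollary 2** (The minimax rate)**.** *Let $K>1$ and $\varepsilon\in(0,1)$, and suppose $t^8pS\le c\varepsilon^6n^2$. There are $\lambda\in[1,K]^n$ and $w$ such that every row-streaming optimizer has*

$$\mathbb E f(W_t)\ \ge\ (1-\varepsilon)\,\mathcal T_t\Big(\frac{K+1}{K-1}\Big)^{-2}f(0),$$

*where $\mathcal T_t$ is the Chebyshev polynomial. On the same problem, Muon with exact polar factors, no momentum and halving step sizes has $f(W_u)\le2(t+1)K\,4^{-u}f(0)$ for every $u$.*

Chebyshev iteration matches the lower bound, without the factor $1-\varepsilon$, on every spectrum in $[1,K]$.

For a concrete separation take $K\ge16$, $t=\lfloor\sqrt K/4\rfloor$ and $\varepsilon=1/10$. The Chebyshev value is then at most $\cosh(2/3)$. If $K^4pS\le cn^2$, no row-streaming optimizer halves the expected loss in $t$ steps. Muon does so in $O(\log K)$ steps.

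Muon's side of this comparison needs only that weak directions are lifted into a band. The case $a=1$ below is the scalar decoupling argument of Ma et al. [16].

**Proposition 3** (A rate from flatness)**.** *Let $\lambda>0$, $R\ge\max_iw_i$ and $a\in(0,1]$. Obtain $O_s$ by applying to the singular values of $\nabla f(W_s)$ any function that fixes zero and maps $(0,\infty)$ into $[a,1]$. Then the iteration $W_{s+1}=W_s-R(1+a)^{-s-1}O_s$ satisfies $\|W_s-W_*\|_2\le R(1+a)^{-s}$.*

### 3.3 The size of the head

A memory of $nr$ words stores only $r$ singular vectors, yet Theorem 1 concedes about $\sqrt{nr}$ directions. In this model the concession is necessary.

**Proposition 4** (The square root is needed)**.** *Let $n$ be large, $pS\le n^2$ and $m=\lfloor c\sqrt{pS/\log n}\rfloor$. If $H$ has rank at most $m$ and its nonzero eigenvalues lie in $[1,2]$, some row-streaming optimizer reaches $f(W_1)\le f(0)/n$.*

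To compare with Theorem 1, fix $t$, set $w=\mathbf 1$, and take $t+1$ fixed distinct eigenvalues in $[1,2]$, each of multiplicity $\lfloor m/(t+1)\rfloor$. Then $\mathcal D_{t,k}(\sqrt\lambda)\ge c_tf(0)$ for $k\le m/(4t+4)$. So for fixed $t$ and $\varepsilon$, the value of $k$ in Theorem 1 is optimal up to a factor $O(\sqrt{\log n})$.

## 4 Theory: one step in any order

### 4.1 Setting and definitions

Fix $\sigma_1\ge\dots\ge\sigma_n\ge0$ and a noise level $\delta>0$. The input is

$$M=G+\frac\delta{\sqrt n}X,\qquad G=U\operatorname{diag}(\sigma)V^\top,\tag{1}$$

where $U,V$ are Haar, $X$ has standard Gaussian entries, and the three are independent. The kernel may know $\sigma$ and $\delta$. The noise has spectral norm about $2\delta$.

The kernel's *response* along the $i$th direction of the signal is $\phi_i=\mathbb E\,u_i^\top Ov_i$, where $u_i,v_i$ are the columns of $U,V$. Its *bend* beyond rank $k$ is

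$$\operatorname{bend}_k=\frac1n\min_{\gamma\in\mathbb R}\sum_{i>k}|\phi_i-\gamma\sigma_i| .$$

A rescaled tail has no bend. A flat response on a tail whose singular values are spread out has bend of order one.

### 4.2 Main theorems

**Theorem 5** (The tail stays linear)**.** *Let $n\ge3$ and $pS\le n^2$. Every $(p,S)$-kernel with $\mathbb E\|O\|_F^2\le n$ on input (1) satisfies, for each $k\ge0$ with $\sigma_{k+1}>0$,*

$$\operatorname{bend}_k\ \le\ C\,\frac{n\,\sigma_{k+1}^2}{\delta\sum_{i>k}\sigma_i}\left(\frac{pS\log^3n}{n^2}\right)^{1/4}.$$

The first $k$ singular values can be arbitrarily large. The prefactor is bounded when the noise level and the mean tail value are both comparable to $\sigma_{k+1}$.

The theorem makes the spectral clip an upper bound on alignment. Suppose $\|O\|_2\le1$, and let $\xi=\operatorname{bend}_k$, $k<k'<n$ and $\sigma_{k'+1}>0$. Since $\phi_i\le1$ for $k<i\le k'$, the minimizing slope satisfies $\gamma\sigma_{k'+1}\le1+\xi n/(k'-k)$. Hence

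$$\mathbb E\langle G,O\rangle\le\Big(1+\frac{\xi n}{k'-k}\Big)\sum_i\sigma_i\min\Big(1,\frac{\sigma_i}{\sigma_{k'+1}}\Big)+\xi n\,\sigma_{k+1}.$$

The sum is the alignment of rank-$k'$ Echelon applied to the noiseless signal with an exact frame. If $\xi\to0$ and $k=o(n)$, some $k'=o(n)$ makes the factor in front tend to one.

**Theorem 6** (The fourth root is attained)**.** *Let $n$ be large, $\sigma_1,\delta\le1$, $p\ge3$, $S\ge Cn\log n$ and $pS\le n^2$. Some $(p,S)$-kernel has $\mathbb E\|O\|_2^2\le1$ on input (1) and*

$$\operatorname{bend}_0\ \ge\ c\left(\frac{pS}{n^2\log n}\right)^{1/4}\cdot\frac1n\min_\gamma\sum_i|\sigma_i^3-\gamma\sigma_i|\ -\ \frac1n .$$

The last result has no randomness in its input. Let $\mathcal M_L$ be the set of $n\times n$ matrices with all singular values in $[1/L,1]$. Say that a kernel *guarantees score $\kappa$* if, for every $M\in\mathcal M_L$, it outputs $\|O\|_2\le1$ with $\mathbb E\langle M,O\rangle\ge\kappa\|M\|_*$. Returning $O=M$ guarantees $1/L$.

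**Corollary 7** (All or nothing)**.** *Fix $L>1$ and $0<\varepsilon\le1-1/L$, and let $n$ be large.*

1. *A kernel that guarantees score $1/L+\varepsilon$ has $pS\ge c_{L,\varepsilon}\,n^2/\log^3n$.*
2. *For each $1\le r\le n$, a kernel with $S=O_{L,\varepsilon}(nr\log n)$ and $p=O_{L,\varepsilon}(n/r)$ guarantees score $1-\varepsilon$.*

In particular, a method with $O(n^2r)$ reads and $O(nr)$ words cannot improve on rescaling by a constant when $r=o(\sqrt n/\log^2n)$.

### 4.3 Why it works

The proof of Theorem 5 rests on one identity. Write $\hat O=U^\top OV$ and $\hat X=U^\top XV$. For any algorithm with square-integrable output,

$$(\sigma_i^2-\sigma_j^2)\,\mathbb E[\hat O_{ij}\hat X_{ji}]=\frac\delta{\sqrt n}\,(\sigma_j\phi_i-\sigma_i\phi_j).\tag{2}$$

The right side vanishes for all pairs exactly when the response is linear. So a kernel that bends the spectrum must correlate with the noise *transposed in the signal's bases*. Each entry of that matrix depends weakly on all $n^2$ entries of $X$. A short stretch of the computation reads too few of them, and its state remembers too little about the others.

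## 5 Limitations

- **Data movement is restricted.** Algorithms that rewrite full-size matrices and mix both their rows and their columns are not covered. Muon and Shampoo are of this kind. Some restriction is to be expected: a lower bound of $n^{2+c}$ operations for a fixed number of Newton–Schulz steps would prove that the matrix multiplication exponent exceeds 2.
- **The bounds are for wide layers.** Constants are not optimized, and the results give no numerical prediction at the widths trained in [12]. Theorem 1 is informative only when $t^6pS\ll n^2$. We do not claim that its dependence on $t$ is tight.
- **The regression model is specific.** Matrices are square, gradients are exact, and the target's right singular vectors are eigenvectors of $H$. The optimizer has no free access to activations. Rows are output neurons, which matters because $H$ acts on the right.
- **Muon's upper bound is idealized.** It uses exact polar factors, or a map that lifts every positive singular value. Five Newton–Schulz steps lift only a bounded range.
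- **Warm starts.** Theorem 1 allows any history. In Theorem 5, the initial state may contain the top frame of $M$, but no information about $G$ beyond what $M$ carries.
- **No formalization or experiments.** The proofs have not been machine-checked.

## 6 Related work

**Separations for Muon.** Ma et al. [16] prove condition-number-free rates for simplified Muon and lower bounds for sign descent. Tao et al. [20] separate Muon from SGD. A recent paper [17] bounds the rank needed by momentum methods with a fixed preconditioner. These lower bounds concern given update rules or parametric families. Theorem 1 allows arbitrary nonlinear rules and arbitrary side information of bounded length.

**Krylov lower bounds.** The optimality of polynomial methods for quadratics in high dimension is classical [15]. Chewi et al. [5] simulate adaptive matrix–vector algorithms by block Krylov methods, and later work obtains sharp bounds for linear systems [8, 18]. Lemma A.1 is a round-by-round version of their simulation. Those bounds do not apply directly here, because one gradient supplies $n$ matrix–vector products, enough to determine $H$. Our obstruction is that the answers arrive in different rows.

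**Time–space trade-offs.** Cutting a computation into short pieces is the method of Borodin and Cook [4]. Abrahamson [1] used it for matrix products and inverses, and Beame, Kornerup and Whitmeyer [3] extended such bounds to quantum algorithms. Their arguments count correct output entries. An update with constant score need not have any correct entries, so we replace counting by Gaussian transport [19].

**What is new here.** To our knowledge, the new results are the bound for every spectrum in Theorem 1, the use of (2) to turn bend into a hard correlation, the fourth-root law, and the trade-off for constant score. Proposition 3 and part 2 of Corollary 7 use standard ideas and are included for comparison.

## 7 Directions for future work

- Find the right power of $t$ in Theorem 1, and extend it to minibatch gradients.
- Remove the noise from Theorem 5.
- Determine the best worst-case score of a kernel when the condition number is unbounded and $pS/n^2\to0$.

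## 8 Conclusion

In the two models studied here, a linear tail is forced by the memory budget. On wide, randomly rotated regression problems, a row-streaming optimizer gains at most a head of deflated directions over conjugate gradients. A method that flattens the tail must move more data or keep more of it.

## A Proofs for Section 3

Write $[x]=\operatorname{diag}(x)$ and $\Lambda=[\lambda]$. We condition on the seed throughout. Theorem 1 is trivial when $k\ge n$. Taking its constant large, we may therefore assume

$$2t^2d\le n,\qquad d\le\varepsilon n/2 .$$

### A.1 One strip with a fixed string

Fix a full strip. Let $Z\in\mathbb R^{n\times d}$ be the transpose of its rows of $U$, and let $Y_s$ be the transpose of its rows of $W_s$. Its transposed gradient at step $s$ is

$$HY_s-V\Lambda[w]Z .$$

This involves no other strip. So for any fixed string $a\in\{0,1\}^B$, we can run the strip on its own with $a$ in place of its true string. In that run, $Y_s$ is a function of $V\Lambda[w]Z$ and $HY_1,\dots,HY_{s-1}$.

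Let $R_0$ be independent of everything else, with the law of $(N^\top N)^{1/2}$ for a standard Gaussian $n\times d$ matrix $N$. Then $G_0=ZR_0$ is standard Gaussian and independent of $V$. Also $\mathbb ER_0^2=nI_d$.

**Lemma A.1** (Simulation)**.** *For each fixed $a$ there are $n\times d$ matrices $G_1,\dots,G_t$, built with extra independent randomness, such that $G^{(a)}=(G_0,\dots,G_t)$ is standard Gaussian. The columns of $V^\top Y_t$ lie in the span of the columns of*

$$\Lambda^j[w]G_0\quad(1\le j\le t),\qquad\Lambda^jG_i\quad(1\le i\le t,\ 0\le j\le t-i).$$

*Proof.* We reveal $V$ gradually. Suppose $V$ is uniform among orthogonal maps with a given restriction to a subspace. If we reveal $V$ or $V^\top$ on further vectors that are already determined, then $V$ remains uniform given the enlarged restriction. This follows from the invariance of Haar measure.

Reveal $G_0$, and then $V$ on $\mathcal L_1=\operatorname{col}(\Lambda[w]G_0)$. This determines $Y_1$.

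At stage $s$, suppose that $V$ has been revealed on $\mathcal L_s$ and that $Y_s$ is determined. Choose $d$ orthonormal columns $F$, orthogonal to $V\mathcal L_s$, with

$$\operatorname{col}Y_s\subseteq V\mathcal L_s+\operatorname{col}F .$$

There is room for them, since the construction gives $\dim\mathcal L_s+d\le2t^2d\le n$. Given the past, $V^\top F$ is a uniform $d$-frame in $\mathcal L_s^\perp$.

Draw $R$ with the law of $(N^\top N)^{1/2}$ for a standard Gaussian $N$ of size $(n-\dim\mathcal L_s)\times d$. Draw $\Xi$ with independent standard Gaussian columns in $\mathcal L_s$. Then

$$G_s=V^\top FR+\Xi$$

is standard Gaussian and independent of the past. Reveal $V^\top F$, $R$ and $\Xi$. Now $V$ is known on

$$\mathcal K_s=\mathcal L_s+\operatorname{col}(V^\top F)=\mathcal L_s+\operatorname{col}G_s,$$

and this space contains the columns of $V^\top Y_s$.

If $s<t$, reveal $V$ on $\mathcal L_{s+1}=\mathcal K_s+\Lambda\mathcal K_s$. This determines $HY_s=V\Lambda V^\top Y_s$, and hence $Y_{s+1}$. By induction, $\mathcal K_t$ lies in the stated span. ∎

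### A.2 Choosing the head

For a subspace of $\mathbb R^n$, the $i$th *leverage score* is the $i$th diagonal entry of its orthogonal projector. We use the following result.

**Lemma A.2** ([6, Lemma 1])**.** *For a subspace $\mathcal S\subseteq\mathbb R^n$ and $\alpha>0$, there is $\omega\in[0,1]^n$, with at most $\dim\mathcal S/\alpha$ entries different from 1, such that every leverage score of $[\omega]\mathcal S$ is at most $\alpha$.*

Put $x_j=\nu w\lambda^j$ for $0\le j\le t$, and $x'_j=\nu\lambda^j$ for $0\le j<t$. Apply the lemma to their span, which has dimension at most $3t$, with

$$q=(t+1)d,\qquad\frac1\alpha=\frac{128\,(3tq^2+B)}{\varepsilon^2d}.$$

The number of reweighted indices is at most $3t/\alpha\le C\varepsilon^{-2}(t^4d+tB/d)=k$.

Let $\rho$ be the distance from $\omega x_0$ to the span of $\omega x_1,\dots,\omega x_t$. Then

$$\rho^2=\min_{\pi\in\mathcal P_t}\sum_i\omega_i^2\nu_i^2w_i^2\pi(\lambda_i)^2\ \ge\ \mathcal D_{t,k}(\nu).\tag{3}$$

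We may assume $\rho>0$. Choose an orthonormal basis $\psi^1,\dots,\psi^m$ of $[\omega]\mathcal S$, where $m\le3t$. Take $\psi^1$ to be the normalized component of $\omega x_0$ orthogonal to $\omega x_1,\dots,\omega x_t$.

For $G\in\mathbb R^{n\times q}$ define

$$A(G)=\big([\psi^1]G,\dots,[\psi^m]G\big)\in\mathbb R^{n\times mq},\qquad\Phi(G)=\min_{N^\top N=I_d}\|A(G)N\|_F .$$

**Lemma A.3.** *For standard Gaussian matrices $G^{(a)}$, $a\in\{0,1\}^B$, with any joint distribution,*

$$\mathbb E\min_a\Phi(G^{(a)})\ge(1-\varepsilon/4)\sqrt d .$$

*Proof.* Row $i$ of $A(G)$ is $\psi_i\otimes g_i$, where $g_i$ is row $i$ of $G$ and $\psi_i=(\psi^1_i,\dots,\psi^m_i)$. We have $|\psi_i|^2\le\alpha$ and $\sum_i\psi_i\psi_i^\top=I_m$. Hence

$$\|A(G)-A(G')\|_F^2\le\alpha\|G-G'\|_F^2,$$

so $\Phi$ is $\sqrt\alpha$-Lipschitz.

For Gaussian $G$, put $\Delta=A(G)^\top A(G)-I=\sum_i\psi_i\psi_i^\top\otimes(g_ig_i^\top-I_q)$. The terms are independent and centered, so

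$$\mathbb E\|\Delta\|_F^2=q(q+1)\sum_i|\psi_i|^4\le2\alpha mq^2 .$$

If $N^\top N=I_d$, then $\|A(G)N\|_F^2=d+\langle NN^\top,\Delta\rangle\ge d-\sqrt d\,\|\Delta\|_F$. This gives $\Phi\ge\sqrt d-\|\Delta\|_F$, and so $\mathbb E\Phi\ge\sqrt d-q\sqrt{2\alpha m}$.

By Gaussian concentration [7], $\mathbb Ee^{u(\mathbb E\Phi-\Phi)}\le e^{\alpha u^2/2}$ for all $u$. The expected maximum of $2^B$ variables with this property is at most $\sqrt{2\alpha B}$. Therefore

$$\mathbb E\min_a\Phi(G^{(a)})\ge\sqrt d-q\sqrt{2\alpha m}-\sqrt{2\alpha B}.$$

By the choice of $\alpha$, each subtracted term is at most $\varepsilon\sqrt d/8$. ∎

### A.3 Proof of Theorem 1

The weighted error of the strip in the true run is $E=[\nu](V^\top Y_t-[w]Z)$. The true run coincides with the run for one of the fixed strings $a$. For that string, Lemma A.1 gives $d\times d$ matrices $\Theta_j,\Theta_{ij}$ with

$$ER_0=-[x_0]G_0+\sum_{j=1}^t[x_j]G_0\Theta_j+\sum_{i=1}^t\sum_{j=0}^{t-1}[x'_j]G_i\Theta_{ij}.$$

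Multiply by $[\omega]$ and expand in the basis $\psi^1,\dots,\psi^m$. The result is $[\omega]ER_0=A(G^{(a)})\Theta$ for some $\Theta\in\mathbb R^{mq\times d}$.

The block of $\Theta$ that multiplies $[\psi^1]G_0$ equals $-\rho I_d$. Indeed, $\omega x_1,\dots,\omega x_t$ are orthogonal to $\psi^1$, and the last sum does not involve $G_0$. Thus $\Theta^\top\Theta\succeq\rho^2I_d$. The polar decomposition of $\Theta$ now gives

$$\|ER_0\|_F\ge\|[\omega]ER_0\|_F\ge\rho\min_a\Phi(G^{(a)}).$$

The matrix $R_0$ is independent of $E$. By Lemma A.3 and Jensen's inequality,

$$n\,\mathbb E\|E\|_F^2=\mathbb E\|ER_0\|_F^2\ge(1-\varepsilon/2)\rho^2d .$$

The full strips cover at least $n-d\ge(1-\varepsilon/2)n$ rows. Summing over them and using (3) proves the first statement.

For a row-streaming optimizer, take $B=tpS$ and $d=\lceil\sqrt{pS}/t\rceil$. If $t\le\sqrt{pS}$, then $t^4d+tB/d\le3t^3\sqrt{pS}$. Otherwise $t^3\sqrt{pS}\ge n$, because $S\ge n$, and the claim is trivial. ∎

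### A.4 Proof of Proposition 3

By induction, $W_s-W_*=U[e]V^\top$ with $|e_i|\le R_s=R(1+a)^{-s}$. The gradient is $U[\lambda e]V^\top$, so $O_s=U[\operatorname{sign}(e)\,o]V^\top$ with $o_i\in[a,1]$. With step size $\eta=R_s/(1+a)$, each new error has absolute value at most $\max(R_s-a\eta,\eta)=R_{s+1}$. ∎

### A.5 Proof of Corollary 2

We use the classical worst-case weights [11]. Let $z_0,\dots,z_t$ be the Chebyshev extremal points of $[1,K]$, and let $\ell_j$ be their Lagrange polynomials. The signs of $\ell_j(0)$ alternate. Interpolating the shifted Chebyshev polynomial therefore gives

$$Q:=\sum_j|\ell_j(0)|=\mathcal T_t\Big(\frac{K+1}{K-1}\Big).$$

Put $\mu_j=|\ell_j(0)|/Q$. For $\pi\in\mathcal P_t$, Cauchy–Schwarz gives

$$1=\sum_j\ell_j(0)\pi(z_j)\le Q\Big(\sum_j\mu_j\pi(z_j)^2\Big)^{1/2}.$$

Give $z_j$ multiplicity $n_j\ge\lfloor n/(t+1)\rfloor$ in $\lambda$, and set $\lambda_iw_i^2=\mu_j/n_j$ on its indices. Then $f(0)=1/2$.

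Apply Theorem 1 with $\varepsilon/2$. The hypothesis on $pS$ gives $k\le\varepsilon n_j/2$ for every $j$, so $\mathcal D_{t,k}(\sqrt\lambda)\ge(1-\varepsilon/2)Q^{-2}$. This proves the lower bound.

For Muon, use Proposition 3 with $a=1$ and $R=\max_iw_i$. Here $R^2\le2(t+1)/n$ and $\sum_i\lambda_i\le nK$, which gives the stated bound. ∎

### A.6 Proof of Proposition 4

Let $\bar V$ consist of the eigenvectors of $H$ with nonzero eigenvalue. Choose a set $J$ of its rows so that the square matrix $\bar V_J$ has maximal absolute determinant, as in [10]. By Cramer's rule, the entries of $\bar V\bar V_J^{-1}$ are at most 1 in absolute value. Thus $\|\bar V_J^{-1}\|_2^2\le nm$, and $\|H_{JJ}^{-1}\|_2\le n^2$.

Since $|J|=\operatorname{rank}H$, we have $H_{:,J}H_{JJ}^{-1}H_{J,:}=H$. Let $W$ equal $-\nabla f(0)_{:,J}H_{JJ}^{-1}$ on the columns $J$ and zero elsewhere. Then $WH=W_*H$, so $f(W)=0$.

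Each row can compute its part of $W$ once it knows $J$ and $H_{JJ}^{-1}$. Round the entries of this inverse to multiples of $n^{-3}$. With their indices they take $O(m^2\log n)$ bits, so $p$ resets of the shared memory deliver them. The rounding error has spectral norm at most $n^{-2}$, and the resulting loss is at most $4n^{-4}f(0)$. ∎

## B Proofs for Section 4

Write $\eta=\delta/\sqrt n$. We use standard concentration bounds for Gaussian matrices and for Lipschitz functions on the sphere [14].

### B.1 Trading memory for a small perturbation

**Lemma B.1.** *Let $X$ be standard Gaussian in $\mathbb R^N$, and let $a$ be a string of $S$ bits that depends on $X$ arbitrarily. A procedure reads every coordinate once, choosing the $j$th index $e_j$ from $a$ and the values read earlier. Then there is a random vector $\tilde X$ such that:*

1. *the variables $g_j=\tilde X_{e_j}$ are independent standard Gaussians, independent of $a$;*
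2. *the first $j$ values read are functions of $a,g_1,\dots,g_j$;*
3. $\mathbb E|X-\tilde X|^2\le2S$.

*Proof.* Let $x_j=X_{e_j}$. If $a$ is replaced by a fixed string $a_0$, the values read are independent standard Gaussians. So the law of $x$ given $a=a_0$ has density at most $1/\Pr(a=a_0)$ with respect to the standard Gaussian. Averaged over $a$, its relative entropy is at most $S\ln2$.

Let $F_j$ be the distribution function of $x_j$ given $a$ and $x_1,\dots,x_{j-1}$. It is continuous. With $F_0$ the standard normal distribution function, put $g_j=F_0^{-1}(F_j(x_j))$. Then $g_j$ is standard Gaussian and independent of the past, and $x_j$ is almost surely recovered from $g_j$ and the past. This gives parts 1 and 2.

Talagrand's one-dimensional inequality [19] says that this monotone coupling has mean squared distance at most twice the relative entropy of the conditional law with respect to the Gaussian. Summing over $j$ by the chain rule gives part 3. ∎

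**Lemma B.2.** *Let a kernel with $S$ bits read a standard Gaussian $n\times n$ matrix $X$ in at most $mh$ moves, where $h\le n^2$. Let $\Gamma$ be a fixed linear map on $\mathbb R^{n\times n}$, with operator norm $\|\Gamma\|$ and with matrix entries at most $\beta$ in absolute value. Then*

$$\mathbb E\langle O,\Gamma X\rangle\le(\mathbb E\|O\|_F^2)^{1/2}\Big(\|\Gamma\|\sqrt{2mS}+Cn\beta\sqrt{h\log(2n^2m)}\Big).$$

*Proof.* Condition on the seed. Cut the computation into $m$ pieces of $h$ moves, and let $O_b$ contain the entries written in piece $b$. The matrices $O_b$ have disjoint supports.

Pad piece $b$ so that it reads exactly $h$ distinct entries, and then let it read the others in a fixed order. Apply Lemma B.1, taking $a$ to be the state at the start of the piece. This gives

$$X=D_b+\tilde X_b'+\tilde X_b'',$$

where $D_b=X-\tilde X_b$, the matrix $\tilde X_b'$ is the part of $\tilde X_b$ on the first $h$ positions read, and $\tilde X_b''$ is the rest. We bound the three contributions in turn.

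*The perturbation.* By Cauchy–Schwarz and part 3 of Lemma B.1,

$$\sum_b\mathbb E\langle O_b,\Gamma D_b\rangle\le(\mathbb E\|O\|_F^2)^{1/2}\|\Gamma\|\sqrt{2mS}.$$

*The unread entries.* The matrix $O_b$ and the order of the remaining positions are functions of $a,g_1,\dots,g_h$. Given these, $\tilde X_b''$ has mean zero. So $\mathbb E\langle O_b,\Gamma\tilde X_b''\rangle=0$.

*The read entries.* Entry $e$ of $\Gamma\tilde X_b'$ is $\sum_{j\le h}\Gamma_{e,e_j}g_j$, and $e_j$ is determined before $g_j$. Its moment generating function is therefore at most $\exp(u^2h\beta^2/2)$. The largest absolute entry $\zeta$, over all $e$ and $b$, then satisfies $\mathbb E\zeta^2\le Ch\beta^2\log(2n^2m)$. Because the supports are disjoint,

$$\sum_b\langle O_b,\Gamma\tilde X_b'\rangle\le\zeta\sum_e|O_e|\le\zeta\,n\|O\|_F .$$

Cauchy–Schwarz completes the proof. ∎

### B.2 Proof of identity (2)

Let $D=[\sigma]$. The matrix $\hat X$ is standard Gaussian and independent of $U,V$, and $M=U(D+\eta\hat X)V^\top$. Define

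$$\bar O(Y)=\mathbb E\big[U^\top O(UYV^\top)V\big],\qquad\Psi(Y)=\mathbb E\,\bar O(Y+\eta\hat X),$$

where the first expectation is over $U$, $V$ and the seed.

The function $\bar O$ is square integrable under the Gaussian centered at $D$. Hence $\Psi$ is finite and smooth everywhere. Differentiating the Gaussian density gives

$$\frac{\partial\Psi_{ij}}{\partial Y_{ji}}(D)=\eta^{-1}\,\mathbb E[\hat O_{ij}\hat X_{ji}].\tag{4}$$

Haar invariance gives $\Psi(RYR'^\top)=R\Psi(Y)R'^\top$ for orthogonal $R,R'$. Taking $R=R'$ to be diagonal sign matrices shows that $\Psi(D)$ is diagonal. So $\Psi(D)=[\phi]$.

Identity (2) is trivial for $i=j$. For $i\ne j$, let $E_{ij}$ denote a matrix unit and put $J=E_{ij}-E_{ji}$. Differentiate

$$\Psi\big(e^{\theta\sigma_iJ}De^{-\theta\sigma_jJ}\big)=e^{\theta\sigma_iJ}[\phi]e^{-\theta\sigma_jJ}$$

at $\theta=0$. The argument of $\Psi$ moves in the direction

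$$\sigma_iJD-\sigma_jDJ=(\sigma_j^2-\sigma_i^2)E_{ji}.$$

The $(i,j)$ entry of the right side has derivative $\sigma_i\phi_j-\sigma_j\phi_i$. Together with (4), this is (2). ∎

### B.3 Proof of Theorem 5

Let $\tau=\sigma_{k+1}$, and let $z$ be the indicator vector of $\{i>k\}$. By duality between $\ell_1$ and $\ell_\infty$, there is a deterministic $y\in[-1,1]^n$, supported on $\{i>k\}$, with

$$\langle y,\sigma\rangle=0,\qquad\langle y,\phi\rangle=n\operatorname{bend}_k .$$

Define $\Gamma$ by $(U^\top(\Gamma X)V)_{ij}=y_iz_j(\sigma_i^2-\sigma_j^2)\hat X_{ji}$. Multiply (2) by $y_iz_j$ and sum over $i$ and $j$. Since $\langle y,\sigma\rangle=0$,

$$\mathbb E\langle O,\Gamma X\rangle=\eta\,n\operatorname{bend}_k\sum_{j>k}\sigma_j.\tag{5}$$

From its definition, $\|\Gamma\|\le\tau^2$. To bound its entries, write $P_x=U[x]V^\top$. Then

$$\Gamma X=P_{y\sigma^2}X^\top P_z-P_yX^\top P_{z\sigma^2}.$$

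Each entry of $\Gamma$ is thus a difference of two products of entries of such matrices.

Given $U$, an entry of $P_x$ is the inner product of a uniform unit vector with a fixed vector of length at most $\|x\|_\infty$. So the largest absolute entry of $P_x$ has $L^4$ norm at most $C\|x\|_\infty\sqrt{\log n/n}$. The largest absolute entry $\beta$ of $\Gamma$ therefore satisfies

$$(\mathbb E\beta^2)^{1/2}\le C\tau^2\log n/n .$$

Given $U$ and $V$, reading an entry of $M$ is the same as reading an entry of $X$. Apply Lemma B.2 conditionally, with

$$h=\Big\lceil\frac{n\sqrt{pS}}{\log^{3/2}n}\Big\rceil\le n^2,\qquad m=\Big\lceil\frac{pn^2}h\Big\rceil\le\frac{2pn^2}h .$$

Average over $U,V$ by Cauchy–Schwarz and use $\mathbb E\|O\|_F^2\le n$. This gives

$$\mathbb E\langle O,\Gamma X\rangle\le C\sqrt n\,\tau^2\big(\sqrt{mS}+\sqrt h\log^{3/2}n\big)\le Cn^{3/2}\tau^2\Big(\frac{pS\log^3n}{n^2}\Big)^{1/4}.$$

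Comparing with (5) proves the theorem. ∎

### B.4 Proof of Theorem 6

Let $s=\lfloor S/(C_1\log n)\rfloor$ for a sufficiently large constant $C_1$. We may assume $s\ge n$. Put $d=\lfloor\sqrt{ps}/4\rfloor$, so that $\log n\le d\le n$ for large $n$.

Form $g=\lfloor n/d\rfloor$ disjoint groups of $d$ columns, with coordinate projectors $\Pi_1,\dots,\Pi_g$. With $\rho=\delta^2+\frac1n\sum_i\sigma_i^2$ and a small constant $c_0$, the kernel outputs

$$O=c_0\sqrt{n/d}\;MN,\qquad N=\sum_{l=1}^g\Pi_l(M^\top M-\rho I)\Pi_l .$$

*Cost.* Split each group into at most $1+2d^2/s$ batches of at most $s/d$ columns. For each batch, one row-by-row read of the group accumulates the Gram matrix between the group and the batch. A second read writes the batch's output. This takes $O(s)$ words and at most $2(1+p/8)\le p$ passes.

Clip the input entries at $\pm n$ and round all stored numbers to multiples of $n^{-10}$. Words then have $O(\log n)$ bits. For large $n$, the root-mean-square Frobenius change in $O$ is at most $1/n$, so the bend changes by at most $1/n$.

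*Norm.* Condition on the singular values of $M$. Its law is invariant under right rotations. So for a fixed unit vector $x$, the quantity $|Mx|^2$ differs from $\|M\|_F^2/n$ by more than $u\|M\|_2^2/\sqrt n$ with probability at most $2e^{-cu^2}$.

Take a $\frac14$-net of size $9^d$ in each group and a union bound over the groups. All fixed moments of $\|M\|_2$ are bounded, and $\|M\|_F^2/n-\rho$ has $L^4$ norm $O(1/n)$. Since $d\ge\log n$, we obtain

$$(\mathbb E\|N\|_2^4)^{1/4}\le C\sqrt{d/n}.$$

A small $c_0$ now gives $\mathbb E\|O\|_2^2\le1$, with room for the rounding.

*Response.* For a uniform rank-$d$ projector $\Pi$ and a symmetric $A$, invariance gives $\mathbb E[\Pi A\Pi]=b\,A+b'\operatorname{tr}(A)I$. The identities $\mathbb E\Pi=(d/n)I$ and $\mathbb E\Pi_{11}^2=d(d+2)/(n(n+2))$ determine

$$b=\frac{d(nd+n-2)}{n(n-1)(n+2)}\ge\frac{d^2}{3n^2}.$$

In the notation of Section B.2,

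$$\bar O(Y)=c_0g\sqrt{n/d}\,\Big(b\,YY^\top Y+b'\|Y\|_F^2Y-\frac{\rho d}nY\Big).$$

For $Y=D+\eta\hat X$, the mean of $YY^\top Y$ is $D^3$ plus a multiple of $D$. The other two terms have means that are multiples of $D$. Thus

$$\phi=c_0gb\sqrt{n/d}\;\sigma^3+\gamma\sigma$$

for some scalar $\gamma$. The coefficient of $\sigma^3$ is at least $(c_0/6)\sqrt{d/n}\ge c\,(pS/(n^2\log n))^{1/4}$. ∎

### B.5 Proof of Corollary 7

*Part 1.* Add one bit to the initial state to record whether $M\in\mathcal M_L$, and output zero if it is not. Now $\|O\|_2\le1$ on all inputs. We may assume $p(S+1)\le n^2$.

Let $\theta=\varepsilon/(100L)$. In (1), take $\delta=\theta$. Give $\lceil\theta n\rceil$ singular values the value $a=1-3\theta$ and the others the value $b=1/L+3\theta<a$. With probability at least $1-e^{-n/2}$ we have $\|X\|_2\le3\sqrt n$, and then $M\in\mathcal M_L$. The guarantee gives

$$\tfrac1n\mathbb E\langle M,O\rangle\ge(1-e^{-n/2})(L^{-2}+100\theta).$$

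Suppose $\operatorname{bend}_0\le\theta^2$, with minimizing slope $\gamma$. Since $\phi_i\le1$ on the first group, $\gamma a\le1+\theta$. Also $\mathbb E\langle\eta X,O\rangle\le\theta n$. Therefore

$$\tfrac1n\mathbb E\langle M,O\rangle\le\Big(\theta+\frac1n\Big)+\frac{b^2(1+\theta)}a+\theta^2+\theta\le L^{-2}+16\theta+\frac1n .$$

For large $n$ the two bounds contradict each other. So $\operatorname{bend}_0>\theta^2$, and Theorem 5 gives

$$\theta^2<\frac{CL}\theta\Big(\frac{p(S+1)\log^3n}{n^2}\Big)^{1/4}.$$

This is the claim.

*Part 2.* The polynomials

$$q_m(x)=x\sum_{j=0}^m4^{-j}\binom{2j}j(1-x^2)^j$$

increase to 1 uniformly on $[1/L,1]$. Fix $m=m(L,\varepsilon)$ with $q_m\ge1-\varepsilon/4$ there. Horner's rule in $I-M^\top M$ computes any $r$ columns of the corresponding matrix function in $O(m)$ passes with $O(nr)$ words. Repeat this $\lceil n/r\rceil$ times.

Since $\|I-M^\top M\|_2\le1$, words of $O_{L,\varepsilon}(\log n)$ bits keep the spectral error below $\varepsilon/4$. Scaling the result by $1-\varepsilon/4$ gives $\|O\|_2\le1$ and $\langle M,O\rangle\ge(1-\varepsilon)\|M\|_*$. ∎
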